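\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Square-Root Privacy Loss for the Output of Perturbed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient descent in which each gradient is perturbed by a uniform sample from the unit ball. For $N$ records and $T$ iterations, the known $(0,\delta)$ privacy guarantee grows like $T/N$. We show that, for smooth and possibly non-convex losses and small enough step size, the returned model has $\delta=O(\Delta\sqrt{dT}/N)$ up to an exponentially small multiple of the known bound. Here $d$ is the dimension and $\Delta$ bounds the distance between gradients. We prove a matching lower bound and find the exact limit of the worst-case privacy curve, which is Gaussian with parameter $\Delta\sqrt{(d+2)T}/N$. We also identify situations in which linear growth cannot be avoided.
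\end{abstract}

\section{Introduction}
A trained model can reveal information about the people whose records were used to fit it. Differential privacy \cite{DR} measures this risk by comparing the behaviour of the training algorithm on databases that differ in one record. For Empirical Risk Minimization (ERM), the usual way to obtain such a guarantee is to add Gaussian noise to the gradients \cite{Abadi}.

Non-convex optimization uses noise for another purpose, which is to move the iterates away from saddle points \cite{Ge,Jin}. There the noise is commonly drawn from a sphere or a ball. Tholeti and Kalyani \cite{TK} observed that perturbed gradient descent (PrGD) with noise from the unit ball is already private. Their main theorem gives $(0,\hat\delta)$ privacy with
\begin{equation}\label{eq:old}
\hat\delta=\frac TN\,\delta_1,\qquad \delta_1=I_{(\Delta/2)^2}\Big(\frac12,\frac{d+1}2\Big),
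\end{equation}
where $I$ is the regularized incomplete beta function. Optimal composition \cite{KOV} replaces this by $1-(1-\delta_1/N)^T$, and we know of no better guarantee for this algorithm. For fixed $d$ and $\Delta$, both bounds allow only a bounded number of passes over the data.

Much more is known for other noise distributions. With Gaussian noise, composition costs a factor of order $\sqrt T$ \cite{Abadi,DRS}. Hiding the intermediate iterates gives further gains for convex losses \cite{FMTT,AT} and for some non-convex problems \cite{AD,CL}, although not for arbitrary ones \cite{Ann}. For dissipative losses with Gaussian or stable noise, \cite{SGYZ} proves $(0,O(1/N))$ privacy uniformly in time. Bounded noise can also compose well if its density is designed to vanish rapidly at the boundary \cite{DK}. These results do not cover the uniform ball, since the Kullback--Leibler divergence between two distinct translates of it is infinite. A recent analysis of zeroth-order methods with ball-uniform directions \cite{WT} meets a similar mismatch of supports and proceeds by composition.

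In this work, we show that the model returned by the unmodified PrGD algorithm loses privacy at the rate $\Delta\sqrt{dT}/N$, without any convexity assumption (Theorem~\ref{thm:main}). For small step sizes, this raises the permitted number of iterations from order $N$ to order $N^2$. The rate is optimal, and we determine the limiting $(\epsilon,\delta)$ curve with its exact constant (Theorem~\ref{thm:limit}). Unlike \eqref{eq:old}, our guarantees concern the final model only, and they use smoothness, which \cite{TK} assumes only for convergence. Neither restriction can be dropped (Theorem~\ref{thm:linear}).

Our proofs remove the gap between two runs gradually by means of an auxiliary process. This idea comes from \cite{FMTT,AT,AC}, where the noise is translated. Controls that leave a decaying residual, and transformations of bounded noise, are also used to prove ergodicity of randomly forced equations \cite{HM,KNS}. We replace translations by the classical projective self-maps of the ball, and we combine them with an $L^2$ recursion that keeps the full benefit of random sampling. The next two sections fix the definitions and the setting, after which we state the algorithm, prove the guarantees and discuss them.

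\section{Definitions and background}
We begin with the notions of privacy that we need \cite{DR,DRS}.
\begin{definition}[Neighbouring databases]
Databases $S$ and $S'$ of size $N$ are neighbours if one is obtained from the other by replacing one record.
\end{definition}
\begin{definition}[$(\epsilon,\delta)$-private mechanism]
For $\epsilon\ge0$, let $\mathsf D_\epsilon(Q,Q')=\sup_A\,[Q(A)-e^\epsilon Q'(A)]$. A mechanism is $(\epsilon,\delta)$-private if its output laws on any two neighbours satisfy $\mathsf D_\epsilon(Q,Q')\le\delta$.
\end{definition}
The divergence $\mathsf D_0$ is the total variation distance $\TV$. Each $\mathsf D_\epsilon$ is jointly convex, does not increase under post-processing, and is $e^\epsilon$-Lipschitz in each argument with respect to $\TV$.
\begin{definition}[Gaussian privacy curve]
With $\Phi$ the standard normal distribution function,
\[
\delta_{\rm G}(\epsilon;\mu)=\mathsf D_\epsilon\big(\mathcal N(\mu,1),\mathcal N(0,1)\big)
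=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).
\]
\end{definition}

We next recall some facts about the noise. Let $U$ be the uniform law on the unit ball of $\mathbb R^d$, write $|\cdot|$ for the Euclidean norm, and put $D=d+2$. For $\xi\sim U$ and a unit vector $\e$, the coordinate $u=\ip\e\xi$ has density proportional to $(1-u^2)^{(d-1)/2}$. This density is symmetric, log-concave and at most $\sqrt D$. The even moments are $\E u^{2k}=(2k-1)!!/[D(D+2)\cdots(D+2k-2)]$, which are at most those of $\mathcal N(0,1/D)$. We have
\begin{equation}\label{eq:mom}
\E u^2=\frac1D,\qquad \E u^2|\xi|^2=\frac1{d+4},\qquad \E e^{au}\le e^{a^2/(2D)},\qquad \E e^{Du^2/4}\le\sqrt2 .
\end{equation}
If a random variable $Y$ has a symmetric log-concave density, then $a\mapsto\Pr(|Y|\le a)$ is concave, and Chebyshev's inequality gives
\begin{equation}\label{eq:uni}
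\Pr(|Y|\le a)\ge\tfrac34\min\big\{1,\ a/(2\sqrt{\operatorname{Var}Y})\big\}.
\end{equation}
The overlap computation of \cite{TK} states that $\TV(U,U+v)=\Pr(|u|\le|v|/2)$, which equals $\delta_1$ when $|v|=\Delta$. Therefore
\begin{equation}\label{eq:one}
\TV(U,U+v)\le\sqrt D\,|v|,\qquad \tfrac3{16}\min\{1,\Delta\sqrt D\}\le\delta_1\le\min\{1,\Delta\sqrt D\}.
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\section{Problem setting}
A database consists of records $z_1,\dots,z_N$ with $N\ge2$. The aim is to minimize $\frac1N\sum_i\ell(w;z_i)$ over $w\in\mathbb R^d$. We assume the following, with $\beta>0$ and $0<\Delta<2$.
\begin{enumerate}
\item For every record $z$, the gradient $\nabla\ell(\cdot\,;z)$ is $\beta$-Lipschitz.
\item For every $w$ and any two records $z,z'$, we have $|\nabla\ell(w;z)-\nabla\ell(w;z')|\le\Delta$.
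\end{enumerate}
Thus $\Delta$ is the maximum gradient distance $\Delta x$ of \cite{TK}, taken over all pairs of records. The further assumptions made there for convergence (bounded loss, Lipschitz Hessian and strict saddles) are not imposed here.

\section{Algorithm and guarantees}
We analyze the algorithm of \cite{TK}, with the last iterate as its output.
\begin{algorithm}[H]
\caption{Perturbed gradient descent (PrGD)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: a starting point $w_0$ independent of the data, and a step size $\eta>0$
\For{$t=1,\dots,T$}
\State Draw $i_t$ uniformly from $\{1,\dots,N\}$ and $\xi_t\sim U$, independently
\State $w_t\gets w_{t-1}-\eta\,(\nabla\ell(w_{t-1};z_{i_t})-\xi_t)$
\EndFor
\State \textbf{Output}: $w_T$
\end{algorithmic}
\end{algorithm}
The sign of the noise is immaterial by symmetry. We use the abbreviations
\[
q=\frac1N,\qquad \kappa=\eta\beta,\qquad \gamma=\Delta\sqrt{d+2},\qquad \mu=q\gamma\sqrt T=\frac{\Delta\sqrt{(d+2)T}}N .
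\]
Let $\delta^*(\epsilon)$ be the smallest $\delta$ such that Algorithm~\ref{alg} is $(\epsilon,\delta)$-private for every starting point and every loss satisfying Assumptions 1 and 2. By \eqref{eq:old}, $\delta^*(0)\le\hat\delta\le T/N$.

\subsection{Privacy guarantees}
\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, if $\kappa\le1$ and $\kappa\gamma^2\le c$, then for all $d$, $N$ and $T$,
\begin{equation}\label{eq:main}
\delta^*(0)\le C\left(\frac{\Delta\sqrt{(d+2)T}}{N}+\hat\delta\,e^{-cd/\kappa}\right).
\end{equation}
For all values of the parameters, $\delta^*(0)\ge\frac19\min\{1,T/N,\mu\}$.
\end{theorem}
By \eqref{eq:one}, $\hat\delta\le\mu\sqrt T$. Under the conditions on $\kappa$, the theorem therefore determines $\delta^*(0)$ up to an absolute constant for every $T\le e^{2cd/\kappa}$.

\begin{proof}
We first construct a map that absorbs part of a shift while keeping the noise inside the ball, and we show that the unabsorbed part contracts. We then use this map to imitate PrGD by a process that never reads the differing record. Finally, we account for all $T$ steps and prove the lower bound. Put $L=1+\kappa$.

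\medskip\noindent$\bullet$ \emph{Moving the noise within the ball.}
Fix a unit vector $\e$, write $\zeta=u\e+\zeta_\perp$ with $\zeta_\perp\perp\e$, and let
\[
\varphi_s(\zeta)=\frac{(u\cosh s+\sinh s)\,\e+\zeta_\perp}{\cosh s+u\sinh s}.
\]
These are the translations of the Klein model of hyperbolic space. Direct computation shows that $\varphi_s$ maps the ball bijectively onto itself with Jacobian $(\cosh s+u\sinh s)^{-(d+1)}$. It is the flow of the vector field $\e-\ip\e\zeta\zeta$, whose norm on the ball is at most $1$.

Given a rate $\lambda\in(0,1]$ and a shift $v=|v|\e$, set
\[
s=\lambda|v|,\qquad n=F_v(\xi):=\varphi_s(\xi),\qquad r=v+\xi-n .
\]
For $v=0$ this means $n=\xi$ and $r=0$. We call $r$ the residual, and we may regard it as a function $r(v,n)$. By the flow equation, $r/|v|$ is the average over $\tau\in[0,s]$ of $(1-\lambda)\e+\lambda\ip\e{\varphi_\tau(\xi)}\varphi_\tau(\xi)$.

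Let $\omega(\zeta)=\ip\e\zeta^2|\zeta|^2$, and let $W$ be the average of $\omega(\varphi_\tau(\xi))$ over the same interval. On the ball, $\omega$ is $4$-Lipschitz and $\zeta\mapsto\ip\e\zeta\zeta$ is $2$-Lipschitz. Using also the convexity of $|\cdot|^2$, we obtain for both $\zeta=\xi$ and $\zeta=n$
\begin{gather}
|r|^2\le(1-\lambda+\lambda W)|v|^2,\qquad W\le\min\{1,\ \omega(\zeta)+4s\},\label{eq:r2}\\
\big|r-(1-\lambda)v-\lambda\ip v\zeta\zeta\big|\le s^2.\label{eq:r1}
\end{gather}
In particular, $|r|\le|v|$.

If $\xi\sim U$, then $n$ has density $J=J(v,n)=(\cosh s-\ip\e n\sinh s)^{-(d+1)}$ with respect to $U$. The function $f(s)=\log(\cosh s-u\sinh s)$ has $f(0)=0$, $f'(0)=-u$ and $f''=1-(f')^2\in[0,1]$. Hence
\begin{equation}\label{eq:logJ}
-Ds^2/2\le\log J-(d+1)s\ip\e n\le0 .
\end{equation}
Applying the bijection $\varphi_{-s}$ to both measures gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(JU\,\|\,U)=-\int\log J(-v,n)\,U(dn)\le Ds^2/2 .
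\end{equation}
If $Ds^2\le1$, then \eqref{eq:mom}, \eqref{eq:logJ} and the inequality $|e^y-1-y|\le y^2e^{|y|}$ give
\begin{equation}\label{eq:J}
\big\|J-1-(d+1)\lambda\ip vn\big\|_U\le CDs^2,\qquad \|J-1\|_U\le C\sqrt D\,s ,
\end{equation}
where $\|\cdot\|_U$ is the $L^2(U)$ norm in the variable $n$.

\medskip\noindent$\bullet$ \emph{Contraction of the residual.}
Call $\lambda\in(0,1]$ admissible if $\kappa\le\lambda/4$, or if $\lambda=1$ and $\kappa\le1$. Fix an admissible $\lambda$ and a number $0<\alpha\le\alpha_0$, where $\alpha_0\le1$ is chosen below. Consider shifts with
\[
|v|\le R:=\alpha/\sqrt{\lambda D},\qquad\text{so that}\qquad \sqrt D\,s\le\alpha\sqrt\lambda .
\]
By \eqref{eq:mom} and \eqref{eq:J}, $\int J^2\,dU\le1+C\alpha^2\lambda$ and $\int J^2\omega\,dU\le1/(d+4)+C\alpha$. Taking $\zeta=n$ in \eqref{eq:r2}, we get an absolute constant $C_0\ge4$ such that
\begin{equation}\label{eq:theta}
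\big\|J|r|\big\|_U^2\le\theta|v|^2,\qquad \theta:=1-\lambda+\lambda\Big(\frac1{d+4}+C_0\alpha\Big).
\end{equation}
Set $\alpha_0=1/(45C_0)$. Then $s\le1/180$ and $\theta\le1-7\lambda/9$. If $\kappa\le\lambda/4$, then $L^2\theta\le e^{-5\lambda/18}$. If $\lambda=1$, then $L^2\theta\le8/9$. In both cases,
\begin{equation}\label{eq:contr}
L^2\theta\le1-\lambda/9,\qquad L\sqrt\theta\le1-\lambda/18 .
\end{equation}

Let $\rho=L|r|/|v|$, with $\rho=0$ if $v=0$. We claim that for $\xi\sim U$ and some absolute constant $c_0>0$,
\begin{equation}\label{eq:rho}
\E\rho^2\le1-\lambda/9,\qquad \E\rho^p\le1\quad\text{for } p:=\max\{2,c_0d/\kappa\}.
\end{equation}
The first bound follows from \eqref{eq:r2} with $\zeta=\xi$, which gives $\E\rho^2\le L^2\theta$. For the second, if $\kappa\le\lambda/4$, then $\rho^2\le e^{2\kappa-\lambda(1-W)}\le e^{\kappa(4W-2)}$. Otherwise $\lambda=1$ and $\kappa>1/4$, and $\rho^2\le4W\le e^{4W-1}$. In either case $\rho^2\le e^{\bar\kappa(4W-1)}$ for a number $0<\bar\kappa\le4\kappa$. Moreover,
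\[
W-\tfrac14\le\omega(\xi)-\E\omega(\xi)-\tfrac1{36}.
\]
Since $0\le\omega(\xi)\le u^2$, \eqref{eq:mom} gives, for $0\le a\le D/8$,
\[
\E e^{a\omega(\xi)}\le1+a\,\E\omega(\xi)+\tfrac12a^2\,\E\big[u^4e^{au^2}\big]\le\exp\big(a\,\E\omega(\xi)+Ca^2/D^2\big).
\]
Thus $\E e^{a(W-1/4)}\le\exp(-a/36+Ca^2/D^2)\le1$ whenever $a\le cD$. We apply this with $a=2\bar\kappa c_0d/\kappa\le8c_0d$ and obtain \eqref{eq:rho} for small enough $c_0$.

\medskip\noindent$\bullet$ \emph{Coupling with a run that omits the differing record.}
Let the databases differ in their last records, $z_N$ and $z_N'$. To generate $i_t$, draw $j_t$ uniformly from $\{1,\dots,N-1\}$ and $b_t\sim\mathrm{Bernoulli}(q)$. Take $i_t=N$ if $b_t=1$, and $i_t=j_t$ otherwise. By convexity of $\mathsf D_\epsilon$, we may condition on the whole sequence $(j_t)$. The scaled iterates $x_t=w_t/\eta$ then satisfy
\begin{gather*}
x_t=\Psi_t(x_{t-1})+b_th_t(x_{t-1})+\xi_t,\\
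\Psi_t(x)=x-\nabla\ell(\eta x;z_{j_t}),\qquad h_t(x)=\nabla\ell(\eta x;z_{j_t})-\nabla\ell(\eta x;z_N).
\end{gather*}
The maps $\Psi_t$ are $L$-Lipschitz and common to both databases, and $|h_t|\le\Delta$. Starting from $y_0=x_0$ and $r_0=0$, define
\begin{equation}\label{eq:couple}
\begin{gathered}
\tilde v_t=\Psi_t(y_{t-1}+r_{t-1})-\Psi_t(y_{t-1})+b_th_t(y_{t-1}+r_{t-1}),\qquad v_t=\tilde v_t\,\mathbf 1\{|\tilde v_t|\le R\},\\
n_t=F_{v_t}(\xi_t),\qquad y_t=\Psi_t(y_{t-1})+n_t,\qquad r_t=v_t+\xi_t-n_t .
\end{gathered}
\end{equation}
Say that the coupling fails at time $t$ if $|\tilde v_t|>R$. Before the first failure, $x_t=y_t+r_t$. Put $\sigma=q\Delta/\lambda$. We claim that for $k\in\{2,3\}$ with $k\le p$,
\begin{equation}\label{eq:fail}
\E|r_t|\le18\sigma,\qquad \Pr(\text{failure by time }T)\le qT(4\Delta/R)^p+C\lambda T(\sigma/R)^k .
\end{equation}

Let $\rho_t$ be the value of $\rho$ at step $t$. Then $|\tilde v_{t+1}|\le\rho_t|\tilde v_t|+\Delta b_{t+1}$, and so
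\[
|\tilde v_t|\le\sum_{i\le t}A_{i,t},\qquad A_{i,t}=\Delta b_i\,\rho_i\cdots\rho_{t-1}.
\]
Given $(b_{\le t},\xi_{<t})$, the variable $\rho_t$ satisfies \eqref{eq:rho} and is independent of $b_{t+1}$. Hence $(A_{i,t}^p)_{t\ge i}$ is a nonnegative supermartingale with initial mean $q\Delta^p$. By the maximal inequality and a union bound, the probability that some $A_{i,t}$ exceeds $R/4$ is at most $qT(4\Delta/R)^p$.

Let $\Sigma_{k,t}$ be the $k$th elementary symmetric polynomial of $A_{1,t},\dots,A_{t,t}$, with $\Sigma_{0,t}=1$. It satisfies
\[
\Sigma_{k,t+1}=\rho_t^k\,\Sigma_{k,t}+\Delta b_{t+1}\,\rho_t^{k-1}\,\Sigma_{k-1,t}.
\]
With \eqref{eq:rho}, this gives $\E\Sigma_{1,t}\le18\sigma$ and $\E\Sigma_{2,t}\le(18\sigma)^2$. The first claim follows because $|r_t|\le\Sigma_{1,t}$. If the coupling fails at time $t$ while all $A_{i,t}\le R/4$, then
\[
\Sigma_{k,t}\ge\frac1{k!}\prod_{j=0}^{k-1}(\Sigma_{1,t}-jR/4)\ge R^k/16 .
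\]
Stop $\Sigma_{k,t}$ when it first reaches $R^k/16$, or at time $T$. The conditional mean of $\rho_t^k$ is at most $1$, so the stopped value has mean at most $Tq\Delta(18\sigma)^{k-1}$. Since $q\Delta=\lambda\sigma$, Markov's inequality proves \eqref{eq:fail}.

\medskip\noindent$\bullet$ \emph{Gain from random sampling.}
We now show that $(n_t)$ is close in law to independent uniform noise. Each $F_v$ is invertible, so $v_t$ is a function of $(b_{\le t},n_{<t})$. The point $y_t$ is a function of $n_{\le t}$ alone. Let $P$ be the law under which the $n_t$ are independent with law $U$, and let $\|\cdot\|$ be the $L^2(P)$ norm. Let $\E_b$ denote the average over the independent Bernoulli variables $b_t$ with $(n_t)$ held fixed. Define
\[
Z_t^b=\prod_{i\le t}J(v_i,n_i),\qquad Z_t=\E_bZ_t^b,\qquad M_t=\E_b\big[Z_{t-1}^b|v_t|\big].
\]
Then $Z_t$ is the density with respect to $P$ of the variables $n_{\le t}$ produced by \eqref{eq:couple}. It is a $P$-martingale with $Z_0=1$. For any scalar or vector function $f$, Minkowski's inequality in the variable $n_t$ shows that
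\begin{equation}\label{eq:mink}
\|f(v,\cdot)\|_U\le a|v|\ \text{ for all }|v|\le R\quad\Longrightarrow\quad\big\|\E_b[Z^b_{t-1}f(v_t,n_t)]\big\|\le a\|M_t\|.
\end{equation}
We have $M_1\le q\Delta$ and $M_{t+1}\le L\,\E_b[Z_t^b|r_t|]+q\Delta Z_t$. Apply \eqref{eq:mink} with $f=J|r|$ and with $f=J-1$, using \eqref{eq:J}--\eqref{eq:contr}. This gives
\[
\|M_{t+1}\|\le(1-\lambda/18)\|M_t\|+q\Delta\|Z_t\|,\qquad \|Z_t-Z_{t-1}\|\le C\lambda\sqrt D\,\|M_t\|.
\]
The norm $\|Z_t\|$ is nondecreasing and martingale increments are orthogonal. It follows that for $t\le T$,
\begin{equation}\label{eq:Z}
\|M_t\|\le18\sigma\|Z_{t-1}\|,\qquad \|Z_t-Z_{t-1}\|\le Cq\gamma\|Z_{t-1}\|,\qquad \|Z_t\|^2\le e^{C\mu^2}.
\end{equation}

\medskip\noindent$\bullet$ \emph{Removing the final residual.}
Suppose $\kappa m\le2$, and let $Q_x$ be the law after $m$ steps of $x\mapsto\Psi_t(x)+\xi_t$ started at $x$. We claim that
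\begin{equation}\label{eq:smooth}
\TV(Q_x,Q_y)\le C|x-y|\sqrt{D/m}.
\end{equation}
We may assume $|x-y|\sqrt{D/m}\le1$. Run \eqref{eq:couple} from $y$ with initial residual $x-y$ and all $b_t=0$, making two changes. When $j$ steps remain, counting the current one, use the rate $\lambda_j=3/(j+2)$. Truncate the shift $\tilde v_{(j)}$ of that step, and declare failure, when $\lambda_j|\tilde v_{(j)}|>1/180$.

By \eqref{eq:r2}, the mean square of the residual is at most $1-7\lambda_j/9\le j/(j+2)$ times that of the shift. Therefore
\[
\E\big[\lambda_j^2|\tilde v_{(j)}|^2\big]\le\lambda_j^2L^{2m}|x-y|^2\prod_{i=j+1}^m\frac i{i+2}\le\frac{9e^4|x-y|^2}{m^2}.
\]
In the first $m-1$ steps, failure thus has probability at most $C|x-y|^2/m$. By \eqref{eq:KL}, the chain rule and Pinsker's inequality, the transformed noises of these steps are within $C|x-y|\sqrt{D/m}$ of independent uniform noises in total variation. In the last step, where $\lambda_1=1$, we use \eqref{eq:one} in place of the map $F_v$. This costs at most $\sqrt D\,\E|\tilde v_{(1)}|\le C\sqrt D|x-y|/m$. Adding the three errors proves \eqref{eq:smooth}.

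\medskip\noindent$\bullet$ \emph{Accounting for all $T$ steps.}
Let $m=\lceil1/\lambda\rceil\le2/\lambda$, so that $\kappa m\le2$. Suppose $T>m$ and put $T_0=T-m$. Let $\mathcal C$ be the random map that computes $y_{T_0}$ from $n_{\le T_0}$ and then performs the remaining $m$ steps with the maps $\Psi_t$ and fresh uniform noise. It is the same map for both databases.

Setting $b_t=0$ in the last $m$ steps changes the law of $x_T$ by at most $qm\delta_1$ in total variation. We then replace $x_{T_0}$ by $y_{T_0}$, using \eqref{eq:fail} and \eqref{eq:smooth}. Note that $\Delta/R=\gamma\sqrt\lambda/\alpha$ and $\sigma/R=\mu/(\alpha\sqrt{\lambda T})$. With \eqref{eq:one}, we obtain
\begin{equation}\label{eq:err}
\TV\big(\mathrm{law}(x_T),\,\mathcal C(Z_{T_0}P)\big)\le
\frac{2\mu}{\lambda\max\{1,\gamma\}\sqrt T}+\frac{C\mu}{\sqrt{\lambda T}}
+qT\Big(\frac{4\gamma\sqrt\lambda}\alpha\Big)^p+C\lambda T\Big(\frac\mu{\alpha\sqrt{\lambda T}}\Big)^k .
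\end{equation}

To prove \eqref{eq:main}, we may assume $\mu\le1$. Choose $\alpha=\alpha_0$, $k=2$ and $\lambda=\min\{1,\alpha_0^2/(64\gamma^2)\}$. This rate is admissible if $\kappa\le1$ and $\kappa\gamma^2\le\alpha_0^2/256$, and it satisfies $\sqrt\lambda\max\{1,\gamma\}\ge\alpha_0/8$.

If $T\le m$, then $\delta^*(0)\le\hat\delta\le\mu\sqrt T/\max\{1,\gamma\}\le C\mu$. If $T>m$, then $\lambda T\ge1$, so the first, second and fourth terms of \eqref{eq:err} are at most $C\mu$. By \eqref{eq:one}, the third term is
\[
qT\min\{4\gamma/\alpha_0,\,1/2\}^p\le CqT\min\{1,\gamma\}\,2^{-p}\le C\hat\delta\,2^{-c_0d/\kappa}.
\]
By \eqref{eq:Z}, $\TV(Z_{T_0}P,P)\le\frac12\|Z_{T_0}-1\|\le C\mu$. Both output laws are therefore within $C(\mu+\hat\delta\,2^{-c_0d/\kappa})$ of the same law $\mathcal C(P)$, which proves \eqref{eq:main}.

\medskip\noindent$\bullet$ \emph{The lower bound.}
Let $w_0=0$ and $\ell(w;z_N)=-\Delta\ip\e w$, and let all other records, including $z_N'$, have zero loss. We call this the linear example. Put $Y=\sum_t\ip\e{\xi_t}$ and $B=\sum_tb_t$. Then $\ip\e{x_T}$ equals $Y+\Delta B$ under $S$ and $Y$ under $S'$. The variable $Y$ is symmetric and log-concave with variance $T/D$. Let $a=\min\{1,\gamma/(2\sqrt T)\}$. By \eqref{eq:uni},
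\[
\Pr(Y+\Delta B>0)-\Pr(Y>0)\ge\tfrac38\,\E\min\{1,aB\}\ge\tfrac38\,\E\big[1-(1-a)^B\big]=\tfrac38\big[1-(1-qa)^T\big].
\]
This is at least $\frac38(1-e^{-1})\min\{1,qT,\mu/2\}\ge\frac19\min\{1,qT,\mu\}$.
\end{proof}

\noindent\textbf{Note:} This proof uses $\kappa$ only through the Lipschitz constant of $\Psi_t$. For convex losses with $\eta\le2/\beta$, these maps are non-expansive, so $\kappa$ may be replaced by an arbitrarily small number. In that case PrGD is $(0,C\mu)$-private for all $d$, $\Delta$, $N$ and $T$.

\medskip
The same coupling yields the exact constant, and it does so for every $\epsilon$.

\begin{theorem}\label{thm:limit}
Consider a sequence of parameter values with $\kappa\le1$ along which
\[
\kappa\gamma^2\to0,\qquad \frac{\kappa\log T}d\to0,\qquad \frac{1+\gamma^2}T\to0,\qquad \mu\to\mu_0\in(0,\infty).
\]
Then $\delta^*(\epsilon)\to\delta_{\rm G}(\epsilon;\mu_0)$ for every $\epsilon\ge0$. In particular, $\delta^*(0)\to2\Phi(\mu_0/2)-1$.
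\end{theorem}
\begin{proof}
In the linear example, $\sqrt{D/T}\,Y$ tends in law to $\mathcal N(0,1)$ by Lyapunov's theorem. The variable $\sqrt{D/T}\,\Delta B$ has mean $\mu$ and variance at most $\mu\gamma/\sqrt T\to0$. Testing with half-lines gives $\liminf\delta^*(\epsilon)\ge\delta_{\rm G}(\epsilon;\mu_0)$.

For the upper bound, we keep the notation of the previous proof and approximate $Z_t$ by a product of small exponential tilts. All estimates are uniform in $t\le T$, the starting point, the loss, the databases and $(j_t)$.

\medskip\noindent$\bullet$ \emph{Choice of parameters.}
By passing to subsequences, it suffices to treat two cases.
\begin{enumerate}
\item[(A)] $\kappa\to0$. Choose $\lambda$ with $\lambda(1+\gamma^2)\to0$ and $\kappa+(T(1+\gamma^2))^{-1/2}=o(\lambda)$.
\item[(B)] $\kappa$ is bounded away from $0$. Then $\gamma\to0$ and $d\to\infty$. Choose $\lambda=1$.
\end{enumerate}
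In both cases $\lambda$ is eventually admissible, $\gamma\sqrt\lambda\to0$ and $\lambda/D\to0$. Also $\lambda\max\{1,\gamma\}\sqrt T\to\infty$, and hence $\lambda T\to\infty$. Let $\alpha\to0$ so slowly that $\gamma\sqrt\lambda=o(\alpha)$ and $\alpha^3\sqrt{\lambda T}\to\infty$. Since $p/\log T\to\infty$, the right side of \eqref{eq:err} with $k=3$ tends to $0$. Moreover $T_0/T\to1$, and eventually
\begin{equation}\label{eq:small}
\Delta+\sigma=o(R),\qquad \kappa\sqrt\theta=o(\lambda),\qquad L^2\sqrt\theta\le1-\lambda/3 .
\end{equation}
The last two statements follow from $\kappa=o(\lambda)$ and $\sqrt\theta\le1-7\lambda/18$ in case (A), and from $\theta\to0$ in case (B). By \eqref{eq:Z}, $\|Z_t\|=O(1)$ and $\|M_t\|=O(\sigma)$.

\medskip\noindent$\bullet$ \emph{The average shift.}
Let $\lambda'=\lambda(d+1)/D\in[2\lambda/3,\lambda]$, and define
\[
V_t=\E_b[Z_{t-1}^bv_t],\qquad \bar v_t=q\sum_{i=1}^t(1-\lambda')^{t-i}h_i(y_{i-1}),\qquad X_t=V_t-Z_{t-1}\bar v_t .
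\]
Then $|\bar v_t|\le q\Delta/\lambda'$, and $X_1=0$ once $\Delta\le R$. We claim that $\|X_t\|=o(\sigma)$.

For $|v|\le R$, \eqref{eq:r1} with $\zeta=\xi$ gives
\[
\Big|\int Jr\,dU-(1-\lambda')v\Big|\le s^2\le\alpha\lambda|v|.
\]
The same inequality with $\zeta=n$, together with \eqref{eq:J} and $|r|\le|v|$, gives
\[
\Big\|Jr-\int Jr\,dU\Big\|_U\le\|Jr-(1-\lambda)v\|_U\le\big(C\alpha\sqrt\lambda+\lambda/\sqrt D+\alpha\lambda\big)|v|=o(\sqrt\lambda)\,|v|.
\]
By Assumption 1, $|\tilde v_{t+1}-r_t-b_{t+1}h_{t+1}(y_t)|\le3\kappa|r_t|$. By \eqref{eq:theta} and \eqref{eq:mink}, this error contributes at most $3\kappa\sqrt\theta\|M_t\|=o(\lambda\sigma)$ in norm to $V_{t+1}$. Finally,
\[
Z_t\bar v_{t+1}=(1-\lambda')Z_{t-1}\bar v_t+qZ_th_{t+1}(y_t)+(1-\lambda')(Z_t-Z_{t-1})\bar v_t .
\]
The last term is a martingale difference of norm $O(\sigma/\sqrt T)=o(\sqrt\lambda\,\sigma)$. Combining these estimates through \eqref{eq:mink}, we obtain
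\[
X_{t+1}=(1-\lambda')X_t+G_t+G_t'-\E_b\big[Z_t^b(\tilde v_{t+1}-v_{t+1})\big].
\]
Here the $G_t$ are $P$-martingale differences with $\|G_t\|=o(\sqrt\lambda\,\sigma)$, and $\|G_t'\|=o(\lambda\sigma)$. Solving this recursion and using the orthogonality of the $G_t$ gives
\[
\|X_t\|\le o(\sigma)+\|K_t\|,\qquad K_t:=\sum_{i\le t}(1-\lambda')^{t-i}\,\E_b\big[Z^b_{i-1}|\tilde v_i-v_i|\big].
\]

To bound the truncation term $K_t$, put $H_t=K_t+R^{-1}\E_b[Z_{t-1}^b|v_t|^2]$. We have $|\tilde v_t-v_t|+|v_t|^2/R\le|\tilde v_t|^2/R$ and $|\tilde v_{t+1}|\le L|r_t|+\Delta b_{t+1}$. Hence
\[
H_{t+1}\le(1-\lambda')K_t+\frac{L^2}R\,\E_b\big[Z_t^b|r_t|^2\big]+\frac{q\Delta}R\Big(2L\,\E_b\big[Z_t^b|r_t|\big]+\Delta Z_t\Big).
\]
By \eqref{eq:theta}, $\|J|r|^2\|_U\le\sqrt\theta|v|^2$. By \eqref{eq:small} and Minkowski's inequality, the sum of the first two terms therefore has $L^2(U)$ norm in $n_t$ at most $(1-\lambda/3)H_t$. The last term has $L^2(P)$ norm $O(\lambda\sigma(\sigma+\Delta)/R)=o(\lambda\sigma)$. Since $H_1\le q\Delta^2/R=o(\sigma)$, we get $\|K_t\|\le\|H_t\|=o(\sigma)$. This proves the claim.

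\medskip\noindent$\bullet$ \emph{Approximation by exponential tilts.}
By the first bound in \eqref{eq:J} and by \eqref{eq:mink},
\[
\big\|Z_t-Z_{t-1}-(d+1)\lambda\ip{V_t}{n_t}\big\|\le CD\lambda^2R\,\|M_t\|=O(\alpha q\gamma)=o(T^{-1/2}).
\]
Replacing $V_t$ by $Z_{t-1}\bar v_t$ adds an error of norm at most $\sqrt D\,\lambda\|X_t\|=o(T^{-1/2})$. Define
\[
a_t=D\lambda'\bar v_t,\qquad \Lambda(a)=\log\E e^{\ip a\xi},\qquad \Gamma_t=\exp\big(\ip{a_t}{n_t}-\Lambda(a_t)\big).
\]
The vector $a_t$ depends only on $n_{<t}$, and $|a_t|^2/D\le\mu^2/T$. By \eqref{eq:mom},
\[
\Lambda(a_t)=\frac{|a_t|^2}{2D}+O(T^{-3/2}),\qquad \|\Gamma_t-1-\ip{a_t}{n_t}\|_U=O(1/T).
\]
Thus $Z_t-Z_{t-1}\Gamma_t$ has norm $o(T^{-1/2})$. Let $\bar Z_t=\prod_{i\le t}\Gamma_i$. The martingale $Z_t-\bar Z_t$ has increments $(Z_{t-1}-\bar Z_{t-1})(\Gamma_t-1)+(Z_t-Z_{t-1}\Gamma_t)$, so
\[
\|Z_t-\bar Z_t\|^2\le(1+O(1/T))\,\|Z_{t-1}-\bar Z_{t-1}\|^2+o(1/T).
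\]
It follows that $\|Z_{T_0}-\bar Z_{T_0}\|\to0$. Write $h_t'$, $a_t'$ and $\bar Z_t'$ for the corresponding objects under $S'$. By \eqref{eq:err} and post-processing, it now suffices to bound $\mathsf D_\epsilon(\bar Z_{T_0}P,\bar Z'_{T_0}P)$.

\medskip\noindent$\bullet$ \emph{Passing to the limit.}
This step is a central limit argument of the kind used in \cite{DRS}. The points $y_t$ are the same functions of $n_{\le t}$ for both databases, and $|h_t-h_t'|\le\Delta$ everywhere. Hence $|a_t-a_t'|^2/D\le\mu^2/T$, and we may define $\nu_t\ge0$ by
\[
\nu_t^2+|a_t-a_t'|^2/D=\mu^2/T .
\]
At step $t$, reveal an additional, conditionally independent observation $g_t$ with law $\mathcal N(\nu_t,1)$ under the first measure and $\mathcal N(0,1)$ under the second. This cannot decrease $\mathsf D_\epsilon$. The log-likelihood ratio becomes
\[
\mathcal L=\sum_{t\le T_0}\Big[\ip{a_t-a_t'}{n_t}-\Lambda(a_t)+\Lambda(a_t')+\nu_tg_t-\nu_t^2/2\Big].
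\]
Under the first measure, $\ip{a_t-a_t'}{n_t}$ has conditional mean $\ip{a_t-a_t'}{a_t}/D+O(T^{-3/2})$ and conditional variance $|a_t-a_t'|^2/D+O(T^{-3/2})$. Each summand of $\mathcal L$ thus has conditional mean $\mu^2/(2T)+O(T^{-3/2})$, variance $\mu^2/T+O(T^{-3/2})$ and third absolute moment $O(T^{-3/2})$.

The sum of a martingale difference array tends in law to $\mathcal N(0,\mu_0^2)$ when the sum of the conditional variances tends to $\mu_0^2$ and the sum of the conditional third absolute moments tends to $0$ \cite[Ch.~3]{HH}. Hence $\mathcal L$ tends in law to $\mathcal N(\mu_0^2/2,\mu_0^2)$. This is the law of the log-likelihood ratio of $\mathcal N(\mu_0,1)$ against $\mathcal N(0,1)$, taken under the former. The divergence equals $\E(1-e^{\epsilon-\mathcal L})_+$, the mean of a bounded continuous function of $\mathcal L$, so it tends to $\delta_{\rm G}(\epsilon;\mu_0)$.
\end{proof}

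\subsubsection{Impact of the released information and the step size on privacy}
We now examine the restrictions in Theorem~\ref{thm:main}. Part (a) below shows that \eqref{eq:old} is essentially exact if all iterates are published. Part (b) shows that the condition $\kappa\gamma^2\le c$ can be relaxed by at most a logarithmic factor. Part (c) shows that a term linear in $T/N$ must appear in \eqref{eq:main}, and that its exponent $d/\kappa$ is correct up to logarithmic factors.

\begin{theorem}\label{thm:linear}
Let $\kappa\le1$.
\begin{enumerate}
\item[(a)] If $(w_1,\dots,w_T)$ is released, the smallest valid $\delta$ is $1-(1-\delta_1/N)^T$ for every $\epsilon\ge0$.
\item[(b)] If $\kappa\gamma^2\ge32\log(16\max\{N,T\})$, then $\delta^*(0)\ge\frac13\min\{1,T/N\}$.
\item[(c)] Let $a=\kappa\Delta/16$. If $T\ge9\kappa^{-1}\log(1/a)$, then for every $\epsilon\ge0$,
\[
\delta^*(\epsilon)\ge\frac12\min\Big\{1,\ \frac TN\exp\Big(-\frac{Cd}\kappa\log^2\frac1a\Big)\Big\}.
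\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The upper bound is the one from \cite{KOV}: if the two runs are coupled maximally at each step, they separate with probability at most $q\delta_1$ per step. In the linear example, the increments $x_t-x_{t-1}$ always lie in the unit ball under $S'$. Under $S$ they leave it independently with probability $q\delta_1$. This gives the lower bound for every $\epsilon$.

For (b) and (c), we use losses that depend only on $\ip\e w$. Write $x_t$ for the scalar $\ip\e{w_t}/\eta$, put $u_t=\ip\e{\xi_t}$, and let $x_0=0$. For any $\kappa$-Lipschitz function $f$, there are losses satisfying Assumptions 1 and 2 for which
\[
x_t=x_{t-1}+f(x_{t-1})+u_t+\Delta b_t
\]
under $S$, and the same recursion holds without the last term under $S'$.

(b) Take $f(x)=\max\{-\kappa x,\ \kappa(x-\Delta/2)\}$. Let $y_0=0$ and $y_t=(1-\kappa)y_{t-1}+u_t$. By \eqref{eq:mom}, $y_t$ is sub-Gaussian with variance proxy $1/(\kappa D)$. Hence $\max_{t\le T}|y_t|\le\Delta/4$ except with probability at most $2Te^{-\kappa\gamma^2/32}$. On this event, $x_T=y_T\le\Delta/4$ under $S'$. Under $S$, on the same event, the gap $g_t=x_t-y_t$ satisfies
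\[
g_t\ge\max\big\{(1-\kappa)g_{t-1},\ g_{t-1}+\kappa(g_{t-1}-\Delta)\big\}+\Delta b_t .
\]
The gap is therefore nonnegative, and it is at least $\Delta$ from the first time that $b_t=1$. Testing whether $x_T>\Delta/2$ gives
\[
\delta^*(0)\ge1-(1-q)^T-4Te^{-\kappa\gamma^2/32}\ge\big(1-e^{-1}-\tfrac14\big)\min\{1,qT\}.
\]

(c) Take $f(x)=\kappa|x|-1$. The map $x\mapsto x+\kappa|x|$ is nondecreasing. It follows that the sets $[-2/\kappa,\infty)$ and $[2/\kappa,\infty)$ are invariant under $S$, and that $(-\infty,0]$ is invariant under $S'$.

Let $m=\lceil3\kappa^{-1}\log(1/a)\rceil$, so that $2m+1\le T$. Call a block of $2m+1$ steps good if $u_t\ge1-2a$ throughout and $b_t=1$ at its middle step. The cap $\{u\ge1-2a\}$ contains a ball of radius $a$, so a block is good with probability at least $qa^{d(2m+1)}$.

Consider a good block under $S$. Throughout it, $x_t\ge(1-\kappa)x_{t-1}-2a$, so after $m$ steps $x_t\ge-4a/\kappa=-\Delta/4$. The middle step brings $x_t$ to at least $\Delta/2$. Each remaining step multiplies it by at least $1+\kappa/2\ge e^{\kappa/3}$, so the block ends in $[2/\kappa,\infty)$. The event $\{x_T>0\}$ thus has probability $0$ under $S'$, and probability at least
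\[
1-\big(1-qa^{d(2m+1)}\big)^{\lfloor T/(2m+1)\rfloor}\ge\frac12\min\Big\{1,\ \frac{qT\,a^{d(2m+1)}}{2(2m+1)}\Big\}
\]
under $S$. Since $2m+1\le9\kappa^{-1}\log(1/a)$, the claim follows.
\end{proof}

\subsection{Convergence guarantees}
We have not altered the algorithm, so every convergence result for PrGD remains available under its own assumptions. The schedule that \cite{TK} takes from \cite{Ge} uses a number of iterations of order $\eta^{-2}$ at a fixed confidence level. Fix $d$, $\Delta$ and $\beta$. For all small enough $\eta$, this schedule satisfies the hypotheses of Theorem~\ref{thm:main} together with $T\le e^{2cd/\kappa}$. The returned model is then $(0,O(1/(N\eta)))$-private, whereas \eqref{eq:old} is of order $1/(N\eta^2)$. The database size needed for a given $\delta$ falls by a factor of order $1/\eta$.

\subsection{Discussion}
The uniform law on the ball has covariance $I_d/(d+2)$. Full-batch gradient descent with Gaussian noise of this covariance has gradient sensitivity $\Delta/N$, and composing its $T$ steps gives the curve $\delta_{\rm G}(\cdot\,;\mu)$ \cite{DRS}. By Theorem~\ref{thm:limit}, PrGD attains the same curve in the limit, although it reads one record per step and its noise is bounded. This holds in every fixed dimension as the step size decreases. It also holds at the standard step size $\eta=1/\beta$ when $d/\log T\to\infty$ and $\gamma\to0$. For a ball of radius $r_0$, rescaling shows that all results hold with $\Delta/r_0$ in place of $\Delta$.

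We have not optimized the constants in \eqref{eq:main}, so \eqref{eq:old} may be numerically smaller for short runs. The smaller of the two bounds can always be used.

\section{Conclusion}
For smooth losses and suitable step sizes, the model returned by perturbed gradient descent loses privacy at the rate $\Delta\sqrt{dT}/N$, in contrast with the linear rate of its full trajectory. We proved matching upper and lower bounds without assuming convexity, and we showed that the worst-case privacy curve tends to the Gaussian curve with parameter $\Delta\sqrt{(d+2)T}/N$. We also showed that the restriction on $\eta\beta d\Delta^2$ and the exponent of the remainder term are optimal up to logarithmic factors.

\begin{thebibliography}{99}
\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.
\bibitem{Abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang, ``Deep learning with differential privacy,'' in \emph{ACM CCS}, 2016.
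\bibitem{Ge} R. Ge, F. Huang, C. Jin, and Y. Yuan, ``Escaping from saddle points: online stochastic gradient for tensor decomposition,'' in \emph{COLT}, 2015.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, ``How to escape saddle points efficiently,'' in \emph{ICML}, 2017.
\bibitem{TK} T. Tholeti and S. Kalyani, ``On the differentially private nature of perturbed gradient descent,'' arXiv:2101.06847, 2021.
\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath, ``The composition theorem for differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{DRS} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' arXiv:1905.02383, 2019.
\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, ``Privacy amplification by iteration,'' in \emph{FOCS}, 2018.
\bibitem{AT} J. M. Altschuler and K. Talwar, ``Privacy of noisy stochastic gradient descent: more iterations without more privacy loss,'' arXiv:2205.13710, 2022.
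\bibitem{AD} S. Asoodeh and M. Diaz, ``Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses,'' arXiv:2305.09903, 2023.
\bibitem{CL} E. Chien and P. Li, ``Convergent privacy loss of Noisy-SGD without convexity and smoothness,'' arXiv:2410.01068, 2024.
\bibitem{Ann} M. S. M. S. Annamalai, ``It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss,'' arXiv:2407.06496, 2024.
\bibitem{SGYZ} U. \c{S}im\c{s}ekli, M. G\"urb\"uzbalaban, S. Y{\i}ld{\i}r{\i}m, and L. Zhu, ``Privacy of SGD under Gaussian or heavy-tailed noise: guarantees without gradient clipping,'' arXiv:2403.02051, 2024.
\bibitem{DK} Y. Dagan and G. Kur, ``A bounded-noise mechanism for differential privacy,'' arXiv:2012.03817, 2020.
\bibitem{WT} J. Wang and Y. Tang, ``Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: sampling geometry, convergence, and privacy guarantees,'' arXiv:2611.01373, 2026.
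\bibitem{AC} J. M. Altschuler and S. Chewi, ``Shifted composition I: Harnack and reverse transport inequalities,'' arXiv:2311.14520, 2023.
\bibitem{HM} M. Hairer and J. C. Mattingly, ``Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing,'' \emph{Ann. of Math.}, vol. 164, 2006.
\bibitem{KNS} S. Kuksin, V. Nersesyan, and A. Shirikyan, ``Exponential mixing for a class of dissipative PDEs with bounded degenerate noise,'' \emph{Geom. Funct. Anal.}, vol. 30, 2020.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}
\end{document}
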